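# THE PRICE OF A FIXED SEED IN AVERAGE SENSITIVITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A randomized learner has low average sensitivity if deleting a random data point moves its output distribution only slightly in earth mover's distance. A user who retrains a model needs more: two runs with the same random seed should return nearby models. Hara and Yoshida obtained this stronger guarantee for their decision tree learner at no asymptotic cost. We show that, in general, the two guarantees are as far apart as possible. For an explicit parity learning problem with $M$ parameters and $n$ data points, the optimal average sensitivity of a constant-factor approximation is $\Theta(M/n)$, whereas with a fixed seed it is $\Theta(M^2/n)$. For $n=\Theta(M)$, this is the difference between changing $O(1)$ parameters and changing a constant fraction of the model. We also show that the seed of any learner of a single complete tree of depth $B$ can be fixed at the cost of a factor $O(B)$, while for a majority vote of five trees the cost can be $\Omega(2^B)$.

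## 1 INTRODUCTION

Models are retrained when their training data change, and a small change in the data should cause only a small change in the model. Average sensitivity (Varma & Yoshida, 2021) formalizes this requirement. For a randomized algorithm, it is the earth mover's distance between the output distributions before and after a random data point is deleted.

Hara & Yoshida (2023) pointed out a gap between this definition and its purpose. A small earth mover's distance says that the two outputs can be coupled so that they are close. However, the coupling may depend on both data sets, and a user who simply reruns the learner does not obtain it. They therefore also studied the expected distance between two runs with the same random bits, which we call the *seeded average sensitivity*. They modified their decision tree learner so that it satisfies the same bound under both definitions.

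This raises a basic question: can a learner that is stable in distribution always be replaced by a comparably accurate learner that is stable under a fixed seed? If so, bounds in earth mover's distance would guarantee stable retraining. There are reasons to expect a positive answer. For total variation distance, correlated sampling loses only a factor of two. Moreover, the new learner may use entirely different output distributions and unlimited computation.

In this study, we show that the answer is negative, and that the loss can be the largest possible. We consider learning a parity function with $M$ binary parameters from inputs with a constant number of nonzero entries. We give a constant-factor approximate learner whose sensitivity is $O(M/n)$ for every data set and every deleted point (Theorem 4.1). We then prove that every learner of comparable accuracy has seeded average sensitivity $\Omega(M^2/n)$ (Theorem 5.1). The gap can never exceed $2M$, so both bounds are tight.

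The inputs are the parity checks of a locally testable code, and hence the data determine the parameters only up to a codeword. The stable learner returns a random member of a coset of the code, and its main ingredient is a decoder with constant sensitivity on all inputs, including noisy ones. A learner with a fixed seed must commit to one member of each coset, and an isoperimetric argument shows that no such choice is stable.

We then return to trees. The phenomenon found by Hara and Yoshida extends, up to a factor $O(B)$, to every learner that outputs a complete tree of depth $B$ (Theorem 6.1). For forests of five trees, it fails by a factor exponential in $B$ (Theorem 6.2). The failure occurs both for their tree distance and for the number of mismatched predictions, which they proposed as a distance between forests.

## 2 RELATED WORK

**Sensitivity Lower Bounds** Fleming & Yoshida (2024) proved polynomial sensitivity lower bounds for approximation algorithms; see also Fleming et al. (2026). Yoshida & Zhang (2026) obtained stronger lower bounds from locally testable codes. This line of work measures sensitivity in earth mover's distance, so its bounds do not separate the two definitions. Our lower bound holds for a problem whose sensitivity in earth mover's distance is small, and we use local testability for the upper bound as well.

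**Correlated Sampling** All distributions on a finite set can be coupled simultaneously with a loss of a factor two in total variation distance (Kleinberg & Tardos, 2002; Holenstein, 2007). This fact underlies the equivalences between replicability and distributional stability (Bun et al., 2023; Kalavasis et al., 2023).

The closest earlier result to ours is by Khot & Naor (2006). They showed that embedding the earth mover's distance over $\{0,1\}^M$ into $L_1$ requires distortion $\Omega(M)$, which rules out a good simultaneous coupling of all distributions on the cube. We take from them the idea of using cosets of a code. Their theorem does not answer our question, because our distributions must come from an accurate and stable learner, and the seeded learner need not reproduce them. Nor does their argument apply, since the coset metric of a locally testable code does embed into $L_1$ (Gopalan et al., 2014).

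**History Independence** The two definitions resemble weak and strong history independence of data structures (Naor & Teague, 2001). Buchbinder & Petrank (2003) separated those notions for heaps and queues in a comparison-based model.

**Codes and Relaxations** Locally testable codes of constant rate, distance, and locality were constructed by Dinur et al. (2022) and Panteleev & Kalachev (2022). We use the construction of Lin & Hsieh (2022), which is also an expander code in the sense of Sipser & Spielman (1996). The analysis of our decoder borrows the meet and join of partial assignments from bisubmodular relaxations (Iwata et al., 2016), and the monotonicity of minimizers from parametric submodular minimization (Topkis, 1978).

## 3 PRELIMINARIES

### 3.1 AVERAGE SENSITIVITY

A training set $\mathcal L$ is a sequence of $n$ labeled examples, and $\mathcal L^{(i)}$ is the sequence without its $i$th example. We write $\mathrm{err}(h,\mathcal L)$ for the number of examples that a model $h$ misclassifies, and $\mathrm{opt}(\mathcal L)$ for its minimum over the model class.

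Fix a distance $d$ between models. The earth mover's distance $d_{\mathrm{EM}}$ between two distributions is the minimum expected value of $d$ over their couplings. For a randomized learner $A$, let $A_\pi$ be the deterministic learner obtained by fixing its seed $\pi$. The *average sensitivity* and the *seeded average sensitivity* are

$$\mathrm{AS}(A,\mathcal L)=\frac1n\sum_{i=1}^n d_{\mathrm{EM}}\big(A(\mathcal L),A(\mathcal L^{(i)})\big),\qquad \mathrm{SAS}(A,\mathcal L)=\frac1n\sum_{i=1}^n\mathbf E_\pi\, d\big(A_\pi(\mathcal L),A_\pi(\mathcal L^{(i)})\big).$$

Hara & Yoshida (2023) call the latter the expected deterministic average sensitivity. A common seed is a coupling, so $\mathrm{AS}\le\mathrm{SAS}$.

**Lemma 3.1** (Kleinberg & Tardos, 2002; Holenstein, 2007). *For every finite set $V$, there are jointly distributed random variables $X_\mu$, one for each distribution $\mu$ on $V$, such that $X_\mu\sim\mu$ and $\Pr[X_\mu\ne X_\nu]\le2d_{\mathrm{TV}}(\mu,\nu)$.*

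For models in $\{0,1\}^M$ with the Hamming distance, we have $d_{\mathrm{TV}}\le d_{\mathrm{EM}}$. Hence every learner $A$ has an implementation $\hat A$ with the same output distributions and

$$\mathrm{SAS}(\hat A,\mathcal L)\le2M\cdot\mathrm{AS}(A,\mathcal L).\tag{1}$$

### 3.2 CODES AND PARITY LEARNING

We write $|v|$ for the Hamming weight of a vector over $\mathbb F_2$. For $H\in\mathbb F_2^{m\times M}$, we call the rows *checks* and the columns *variables*. Let $N(S)$ be the set of checks that contain a variable in $S$, and let $C=\ker H$.

**Theorem 3.2** (Lin & Hsieh, 2022). *There are constants $D,k\in\mathbb N$ and $\delta,\kappa\in(0,1]$ and, for infinitely many $M$, explicit matrices $H\in\mathbb F_2^{m\times M}$ with $m\le M/2$ such that:*

1. *Every column has exactly $D$ ones, and every row has between $1$ and $k$ ones.*
2. *(Expansion) $|N(S)|\ge0.9D|S|$ whenever $|S|\le\delta M$.*
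3. *(Testability) $|Hv|\ge\kappa\cdot\mathrm{dist}(v,C)$ for every $v\in\mathbb F_2^M$.*

This is their Theorem 8 with rate $1/2$, for the matrix constructed in their Section III-A. That matrix consists of two blocks of rows, each with constant column weight. By their Corollary 12, each block expands all sets up to a linear size by at least $15/16$ of its column weight. Adding the two bounds gives item 2.

We fix such an $H$ with $M$ sufficiently large. Note that $m\ge M/k$ and $\dim C\ge M/2$. Every nonzero codeword has weight greater than $\delta M$. Indeed, each check that meets its support $S$ meets it at least twice, so $|N(S)|\le D|S|/2$.

In *parity learning over $H$*, an example is a pair $(a,b)\in[m]\times\{0,1\}$. A model is a vector $y\in\mathbb F_2^M$, which predicts $(Hy)_a$ on input $a$. Models are compared in Hamming distance.

Let $n_{a,b}$ be the number of copies of $(a,b)$ in $\mathcal L$, and let $n_a=n_{a,0}+n_{a,1}$. The *imbalance* of $\mathcal L$ is $\mathrm{imb}(\mathcal L)=\sum_a|n_a-n/m|$. We call $\mathcal L$ *balanced* if its imbalance is zero. The labels of a balanced training set are arbitrary.

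### 3.3 TREES AND FORESTS

We consider complete binary decision trees of depth $B$ over finite sets of rules and labels. Nodes are identified by their positions. The *trace* at a node is the sequence of rules on the path from the root to that node, including its own rule or label. On complete trees, the distance of Hara & Yoshida (2023) is

$$d_{\mathrm{DT}}(\phi,\phi')=2\cdot\#\{v:\text{the traces of }\phi\text{ and }\phi'\text{ at }v\text{ differ}\}.\tag{2}$$

A *forest* $F=(\phi_1,\dots,\phi_5)$ acts on inputs $(x_1,\dots,x_5)\in(\{0,1\}^B)^5$ and predicts the majority of the binary labels $\phi_i(x_i)$. As in the random subspace forests of Ho (1995), each tree has its own features. Here $\phi_i$ is a complete tree of depth $B$ that tests bits of $x_i$, none of them twice on a path. We consider two distances:

$$d_{\mathrm F}(F,F')=\sum_{i=1}^5d_{\mathrm{DT}}(\phi_i,\phi_i'),\qquad d_Z(F,F')=\#\{x\in Z:F(x)\ne F'(x)\},$$

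where $Z$ is a fixed test set.

## 4 STABLE PARITY LEARNING

Our first result is a learner whose output distribution is stable against every deletion.

**Theorem 4.1.** *There are a constant $\alpha_0$ and a (possibly inefficient) parity learner $A$ such that, for every training set $\mathcal L$ of size $n$ and every $i\in[n]$,*

$$\mathbf E[\mathrm{err}(A(\mathcal L),\mathcal L)]\le\alpha_0\big(\mathrm{opt}(\mathcal L)+\mathrm{imb}(\mathcal L)\big),\qquad d_{\mathrm{EM}}\big(A(\mathcal L),A(\mathcal L^{(i)})\big)=O\!\left(\frac Mn\right).$$

The learner summarizes the labels in a vector $s$ and approximately solves $Hy=s$. To do so stably, it may leave some variables undecided.

Let $s\in\{0,1,*\}^m$, let $\rho\in\{0,1,*\}^M$, and let $S(\rho)$ be the set of starred variables. We say that $(\rho,s)$ *satisfies* check $a$ if $s_a\ne*$, no variable of $a$ is starred, and the values of these variables sum to $s_a$. Let $w_s(\rho)$ be the number of checks that are not satisfied. Define

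$$\Delta(s)=\min_{y\in\mathbb F_2^M}w_s(y),\qquad \Phi_{s,\theta}(\rho)=w_s(\rho)-\theta D|S(\rho)|\quad(\theta\in[0.6,0.8]).$$

A *minimizer* for $(s,\theta)$ minimizes $\Phi_{s,\theta}$ subject to $|S(\rho)|\le\delta M$. Put $\gamma=(60+54/\kappa)/\delta$ and $R=M/\gamma$. We may assume that $R\ge1$. The learner is STABLEPARITY in Algorithm 1.

---

**Algorithm 1:**

**Procedure** RELAX($s$)
1. Draw $\theta$ uniformly from $[0.6,0.8]$.
2. Let $\rho$ be the lexicographically first minimizer for $(s,\theta)$.
3. Obtain $y$ by replacing the stars of $\rho$ with independent uniform bits.
4. **return** $y+c$ for an independent uniform $c\in C$.

**Procedure** STABLEDECODE($s$)
1. Let $\lambda(s)=\max\{0,\min\{1,2-\Delta(s)/R\}\}$.
2. **return** RELAX($s$) with probability $\lambda(s)$, and the zero vector otherwise.

**Procedure** STABLEPARITY($\mathcal L$)
1. Let $p_a=\min\{1,m\,n_{a,1}/n\}$ for each $a$ (with $p_a=0$ if $n=0$).
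2. Draw independent bits $s_a$ with $\Pr[s_a=1]=p_a$.
3. **return** STABLEDECODE($s$).

---

The range of $\theta$ is chosen for two reasons. Because $\theta<0.9$, expansion makes stars costly, so a minimizer has few of them. Because $\theta>1/2$, it pays to star the variables on which two nearby solutions conflict. As a result, erasing a label can only add stars to the minimizer, up to a codeword. Averaging over $\theta$ shows that it adds $O(1)$ stars. Appendix A gives the proof.

## 5 SEEDED AVERAGE SENSITIVITY

Our second result shows that no seeded learner comes close to Theorem 4.1, even if it is allowed a larger approximation ratio and a small constant additive error rate.

**Theorem 5.1.** *There is a constant $\epsilon_0>0$ such that the following holds for every constant $\alpha\ge1$ and every positive multiple $n$ of $m$. Suppose that a parity learner $A$ satisfies*

$$\mathbf E_\pi[\mathrm{err}(A_\pi(\mathcal L),\mathcal L)]\le\alpha\cdot\mathrm{opt}(\mathcal L)+\epsilon_0n$$

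*on all balanced training sets of size $n$. Then $\mathrm{SAS}(A,\mathcal L)=\Omega(M^2/n)$ on one of them.*

To see why, suppose that $n=m$, that the labels are $Hy$, and that the learner fits them exactly. Once the seed is fixed, the learner selects one representative from each coset of $C$. The representatives occupy at most a $2^{-M/2}$ fraction of the cube. By edge isoperimetry, $y+e_j$ is not a representative for at least half of the pairs of a representative $y$ and a coordinate $j$. For such a pair, changing the $D$ labels that involve variable $j$ moves the output to $y+e_j+c$ for a nonzero codeword $c$. This is a jump of length $\Omega(M)$. Appendix B extends the argument to approximate learners, random deletions, and larger $n$.

**Corollary 5.2.** *Fix $\alpha\ge\alpha_0$, and let $n$ be a positive multiple of $m$. Consider the parity learners with expected error at most $\alpha\cdot\mathrm{opt}(\mathcal L)$ on all balanced training sets of size $n$. Over these learners,*

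$$\inf_A\max_{|\mathcal L|=n}\mathrm{AS}(A,\mathcal L)=\Theta\!\left(\frac Mn\right),\qquad \inf_A\max_{|\mathcal L|=n}\mathrm{SAS}(A,\mathcal L)=\Theta\!\left(\frac{M^2}n\right).$$

*Proof.* Theorem 4.1 and (1) give both upper bounds. Theorem 5.1 and (1) give both lower bounds. □

For $n=m$, the problem is to approximately solve a system of $\Theta(M)$ linear equations over $\mathbb F_2$ with bounded arity and degree. The two quantities are then $\Theta(1)$ and $\Theta(M)$.

## 6 TREES AND FORESTS

The accuracy of a tree is a sum over its paths, so a learner does not need to preserve correlations between different branches. This makes it cheap to fix the seed.

**Theorem 6.1.** *Let $A$ be any learner that outputs complete trees of depth $B$. There is a learner $\hat A$ whose prediction has the same distribution as that of $A$, for every training set and every input, such that for all $\mathcal L$ and $\mathcal L'$,*

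$$\mathbf E_\pi\,d_{\mathrm{DT}}\big(\hat A_\pi(\mathcal L),\hat A_\pi(\mathcal L')\big)\le4(B+1)\,d_{\mathrm{EM}}\big(A(\mathcal L),A(\mathcal L')\big).$$

In particular, $\hat A$ has the same expected training and test error as $A$, and its seeded average sensitivity is at most $4(B+1)$ times the average sensitivity of $A$. A majority vote, in contrast, ties together the leaves of different trees.

**Theorem 6.2.** *There are constants $\alpha_1,\epsilon_1>0$ and, for infinitely many $B$, an integer $q=\Theta(2^B)$ and a test set $Z$ of size $\Theta(2^B)$ with the following property. For every positive multiple $n$ of $q$, there is a family $\mathcal D_n$ of training sets of size $n$ with inputs in $Z$ such that, under either $d_{\mathrm F}$ or $d_Z$:*

1. *Some forest learner has expected error at most $\alpha_1\mathrm{opt}(\mathcal L)$ on $\mathcal D_n$, and average sensitivity $O(2^B/n)$ on all training sets of size $n$.*
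2. *For every constant $\alpha\ge1$, every forest learner with expected error at most $\alpha\cdot\mathrm{opt}(\mathcal L)+\epsilon_1n$ on $\mathcal D_n$ has seeded average sensitivity $\Omega(4^B/n)$ on some member of $\mathcal D_n$.*

Both theorems are proved in Appendix C.

## 7 CONCLUSION

For models described by $M$ bits, the worst-case price of fixing the seed is a factor $\Theta(M)$, even if the learner may be redesigned and may lose a constant factor in error. A bound in earth mover's distance therefore does not by itself imply that stable retraining is possible. Our results are information-theoretic, and we do not claim that the stable learner runs in polynomial time. The hard instances come from codes and involve large constants. It remains open whether a large gap also occurs for problems such as matching or clustering.

## A ANALYSIS OF STABLEDECODE

Theorem 4.1 rests on the following guarantee for the decoder.

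**Theorem A.1.** *For every $s\in\mathbb F_2^m$, the output $z$ of STABLEDECODE($s$) always satisfies $|Hz+s|\le\gamma\Delta(s)$. For all $s,\tilde s\in\mathbb F_2^m$, the output distributions on $s$ and $\tilde s$ are at earth mover's distance at most $(\gamma+10)|s+\tilde s|$.*

We write $\rho'\preceq\rho$ if $\rho'$ is obtained from $\rho$ by starring some entries, possibly none, and we define $s'\preceq s$ in the same way. For $c\in C$, the vector $\rho+c$ is obtained by adding $c$ on the unstarred entries. This operation preserves $w_s$ and $S(\rho)$, so it maps minimizers to minimizers.

### A.1 APPROXIMATION GUARANTEE

**Lemma A.2.** *Every minimizer $\rho$ for $(s,\theta)$ has $|S(\rho)|\le10\Delta(s)$, and every completion $y$ of $\rho$ has $w_s(y)\le9\Delta(s)$.*

*Proof.* No check in $N(S(\rho))$ is satisfied, so expansion gives $w_s(\rho)\ge0.9D|S(\rho)|$. Assignments without stars are feasible, and hence

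$$\Delta(s)\ge\Phi_{s,\theta}(\rho)\ge w_s(\rho)-\frac{0.8}{0.9}w_s(\rho)=\frac{w_s(\rho)}9.$$

It follows that $|S(\rho)|\le w_s(\rho)/0.9\le10\Delta(s)$. Filling in stars preserves all satisfied checks, so $w_s(y)\le w_s(\rho)\le9\Delta(s)$. □

### A.2 SENSITIVITY

The main step is a monotonicity property of the minimizers.

**Lemma A.3.** *Let $s'\preceq s$ with $\Delta(s')\le3R$, and let $0.6\le\theta<\theta'\le0.8$. Let $\rho$ and $\rho'$ be minimizers for $(s,\theta)$ and $(s',\theta')$, respectively. Then $\rho'\preceq\rho+c$ for some $c\in C$.*

*Proof.* Note that $\Delta(s)\le\Delta(s')\le3R$. Take completions $y$ of $\rho$ and $y'$ of $\rho'$. If both $(y,s)$ and $(y',s')$ satisfy check $a$, then $(Hy)_a=(Hy')_a$. Thus Lemma A.2 gives $|H(y+y')|\le54R$. By testability, there is $c\in C$ with $|y+y'+c|\le54R/\kappa$. Replace $\rho$ with $\rho+c$.

Let $S=S(\rho)$ and $S'=S(\rho')$. Let $K$ be the set of variables to which $\rho$ and $\rho'$ assign opposite bits. Then $|K|\le54R/\kappa$, and Lemma A.2 gives

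$$|S\cup S'\cup K|\le60R+54R/\kappa=\delta M.$$

Hence the following two partial assignments are feasible.

- The join $\rho^+$ has stars on $(S\cap S')\cup K$. Elsewhere it takes the bit assigned by $\rho$ or $\rho'$.
- The meet $\rho^-$ has stars on $S\cup S'\cup K$. Elsewhere it takes the common bit of $\rho$ and $\rho'$.

We claim that

$$w_s(\rho^+)+w_{s'}(\rho^-)\le w_s(\rho)+w_{s'}(\rho')+D|K|.\tag{3}$$

Each variable lies in $D$ checks. It therefore suffices to show that, for a check with $t$ variables in $K$, passing from the pairs $(\rho,s),(\rho',s')$ to the pairs $(\rho^+,s),(\rho^-,s')$ reduces the number of satisfying pairs by at most $t$.

- If $t\ge2$, this is immediate.
- If $t=1$, the two original pairs cannot both satisfy the check. Otherwise, they would assign all its variables, with the same parity, while differing in exactly one of them.
- If $t=0$ and either original pair satisfies the check, then so does $(\rho^+,s)$. If both satisfy it, then so does $(\rho^-,s')$.

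This proves (3). Next, we have

$$|S(\rho^+)|=|S|-|S\setminus S'|+|K|,\qquad|S(\rho^-)|=|S'|+|S\setminus S'|+|K|.$$

The minimality of $\rho$ and $\rho'$, together with (3), now gives

$$\begin{aligned}0&\le\Phi_{s,\theta}(\rho^+)-\Phi_{s,\theta}(\rho)+\Phi_{s',\theta'}(\rho^-)-\Phi_{s',\theta'}(\rho')\\&\le-D\big((\theta+\theta'-1)|K|+(\theta'-\theta)|S\setminus S'|\big).\end{aligned}$$

Both $\theta+\theta'-1$ and $\theta'-\theta$ are positive. Hence $K=\emptyset$ and $S\subseteq S'$, which means that $\rho'\preceq\rho$. □

Let $\mu_s$ be the output distribution of RELAX($s$). It is also defined when $s$ has stars.

**Lemma A.4.** *If $s'$ is obtained by starring one entry of $s$ and $\Delta(s')\le3R$, then $d_{\mathrm{EM}}(\mu_s,\mu_{s'})\le5$.*

*Proof.* Let $g(\theta)$ and $h(\theta)$ be the minimum values for $(s,\theta)$ and $(s',\theta)$, respectively. Since $0\le w_{s'}-w_s\le1$, we have $0\le h-g\le1$.

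Both functions are minima of finitely many affine functions. Thus, for all but finitely many $\theta$, both are affine in a neighborhood of $\theta$. Fix such a $\theta$, and let $\rho,\rho'$ be the chosen minimizers. The affine function of $\rho$ lies above $g$ and touches it at $\theta$, so it equals $g$ throughout the neighborhood. The same holds for $\rho'$ and $h$. In particular,

$$g'(\theta)=-D|S(\rho)|,\qquad h'(\theta)=-D|S(\rho')|,$$

and $\rho'$ is also a minimizer for $(s',\theta')$ for some $\theta'>\theta$.

By Lemma A.3, $\rho'\preceq\rho+c$ for some $c\in C$. Replacing $\rho$ with $\rho+c$ does not change the conditional output distribution, because RELAX adds a uniform codeword. After this replacement, use the same filling bits and the same codeword in both runs. The outputs then differ in at most $|S(\rho')|-|S(\rho)|$ positions. Averaging over $\theta$ gives

$$d_{\mathrm{EM}}(\mu_s,\mu_{s'})\le\frac5D\int_{0.6}^{0.8}\big(g'(\theta)-h'(\theta)\big)\,d\theta\le\frac5D\le5.\qquad\square$$

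The shift $c$ in this coupling depends on both inputs. This is the step that a common seed cannot reproduce.

*Proof of Theorem A.1.* An output $z$ of RELAX has $|Hz+s|\le9\Delta(s)$ by Lemma A.2. The other branch is taken only if $\Delta(s)>R$, and then $|Hz+s|\le M\le\gamma\Delta(s)$. Since $\gamma\ge9$, the first claim follows.

For the second claim, the triangle inequality lets us assume that $s$ and $\tilde s$ differ in one entry. Then $|\lambda(s)-\lambda(\tilde s)|\le1/R$, so the distance between the output distributions is at most

$$\min\{\lambda(s),\lambda(\tilde s)\}\cdot d_{\mathrm{EM}}(\mu_s,\mu_{\tilde s})+M/R.$$

If the minimum is positive, then $\Delta(s)<2R$. Starring the differing entry gives a vector $s'$ with $\Delta(s')\le2R+1\le3R$. Two applications of Lemma A.4 then give $d_{\mathrm{EM}}(\mu_s,\mu_{\tilde s})\le10$. Finally, $M/R=\gamma$. □

### A.3 PROOF OF THEOREM 4.1

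The sensitivity bound is trivial for $n=1$. For $n\ge2$, a deletion changes the empirical distribution by at most $2/n$ in $\ell_1$, and hence changes $p$ by at most $2m/n\le M/n$ in $\ell_1$. The two vectors $s$ can therefore be coupled to differ in at most $M/n$ entries in expectation. By Theorem A.1, the sensitivity is at most $(\gamma+10)M/n$.

For the accuracy, put $T=n/m$. We have $Tp_a=\min\{T,n_{a,1}\}$ and $T(1-p_a)=\max\{0,T-n_{a,1}\}$. These differ from $n_{a,1}$ and $n_{a,0}$, respectively, by at most $|n_a-T|$. Regarding $Hy$ as a real $0/1$ vector, we obtain for every $y$

$$\big|\mathrm{err}(y,\mathcal L)-T\|p-Hy\|_1\big|\le\mathrm{imb}(\mathcal L).\tag{4}$$

Let $y^*$ be an optimal model and $z$ the output. Theorem A.1 gives $|Hz+s|\le\gamma|Hy^*+s|$, and we have $\mathbf E|Hy^*+s|=\|p-Hy^*\|_1$. Hence

$$\mathbf E\|p-Hz\|_1\le\|p-Hy^*\|_1+\mathbf E|Hy^*+s|+\mathbf E|s+Hz|\le(\gamma+2)\|p-Hy^*\|_1.$$

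Applying (4) to $z$ and to $y^*$ proves the theorem with $\alpha_0=\gamma+3$. □

## B MISSING PROOFS OF SECTION 5

### B.1 SELECTING COSET REPRESENTATIVES

We use the edge-isoperimetric inequality (Harper, 1964): at least $|U|\log_2(2^M/|U|)$ edges of the cube leave any nonempty set $U\subseteq\mathbb F_2^M$.

**Lemma B.1.** *Let $z:\mathbb F_2^M\to\mathbb F_2^M$ be constant on the cosets of $C$. For uniform $y$,*

$$\sum_{j=1}^M\mathbf E_y|z(y)+z(y+e_j)|\ge\dim C\cdot\left(\frac{\delta M}2-\mathbf E_y\,\mathrm{dist}(y+z(y),C)\right)-M.$$

*Proof.* Put $r=\delta M/2$ and $f(y)=\max\{0,r-|y+z(y)|\}$. Nonzero codewords have weight greater than $2r$, so $f$ is positive on at most one point of each coset. The sum of $f$ over the coset of $y$ is $\max\{0,r-\mathrm{dist}(y+z(y),C)\}$. Therefore

$$|C|\cdot\mathbf E_yf(y)\ge r-\mathbf E_y\,\mathrm{dist}(y+z(y),C).\tag{5}$$

For $t>0$, the set $\{f>t\}$ has at most $2^M/|C|$ points. Applying the isoperimetric inequality to it and integrating over $t$ gives

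$$\sum_{j=1}^M\mathbf E_y\max\{0,f(y)-f(y+e_j)\}\ge\dim C\cdot\mathbf E_yf(y).\tag{6}$$

Let $J_j(y)=|z(y)+z(y+e_j)|$. By the triangle inequality,

$$\max\{0,f(y)-f(y+e_j)\}\le1[f(y)>0]\cdot(1+J_j(y)).$$

The function $J_j$ is constant on cosets, and each coset has at most one point with $f>0$. Hence the $j$th summand in (6) is at most $(1+\mathbf E_yJ_j)/|C|$. Multiplying (6) by $|C|$ and using (5) proves the lemma. □

### B.2 THE HARD DISTRIBUTION

Let $A$ be as in Theorem 5.1 with $\epsilon_0=\kappa\delta/4$. Define

$$T=\frac nm,\qquad\eta=\frac{\epsilon_0}{3(\alpha+1)},\qquad\ell=\lfloor\eta T\rfloor,\qquad I=\{\ell,\dots,T-\ell\}.$$

For $u\in I^m$, let $\mathcal L(u)$ be the balanced training set with $u_a$ copies of $(a,1)$ and $T-u_a$ copies of $(a,0)$, listed in lexicographic order.

Draw $y\in\mathbb F_2^M$ uniformly. Independently for each $a$, let $\xi_a$ be $\ell$ with probability $1-2\eta$, be $T-\ell$ with probability $\eta$, and be uniform on $I$ with probability $\eta$. Set

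$$u(y,\xi)_a=\begin{cases}\xi_a&\text{if }(Hy)_a=0,\\T-\xi_a&\text{if }(Hy)_a=1,\end{cases}\qquad\quad z(y)=A_\pi\big(\mathcal L(u(y,\xi))\big).$$

We write $u=u(y,\xi)$. Expectations below are over $y$, $\xi$, and $\pi$.

**Lemma B.2.** $\displaystyle\sum_{j=1}^M\mathbf E|z(y)+z(y+e_j)|\ge\delta M^2/8-M$.

*Proof.* The model $y$ makes $\sum_a\xi_a$ errors on $\mathcal L(u)$, which is at most $3\eta n$ in expectation. Hence the expected error of $z(y)$ is at most $(3\alpha\eta+\epsilon_0)n$.

On each check where the two models predict differently, their errors add up to $T$. Thus

$$\mathbf E|H(y+z(y))|\le\big(3(\alpha+1)\eta+\epsilon_0\big)m=2\epsilon_0m\le\kappa\delta M/4.$$

Testability gives $\mathbf E\,\mathrm{dist}(y+z(y),C)\le\delta M/4$. For fixed $\xi$ and $\pi$, the vector $z(y)$ depends only on $Hy$, so Lemma B.1 applies. Averaging it over $\xi$ and $\pi$, and then using $\dim C\ge M/2$, proves the claim. □

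### B.3 FROM LABEL CHANGES TO RANDOM DELETIONS

**Lemma B.3.** $\displaystyle\sum_{j=1}^M\mathbf E|z(y)+z(y+e_j)|\le2k\,\eta^{-D-1}\,n\cdot\mathbf E\,\mathrm{SAS}(A,\mathcal L(u))$.

*Proof.* For $v\in I^m$, let

$$G_a(v)=\sum_i\mathbf E_\pi\big|A_\pi(\mathcal L(v))+A_\pi(\mathcal L(v)^{(i)})\big|,$$

where $i$ ranges over the $T$ examples with input $a$. Then $\sum_aG_a(v)=n\cdot\mathrm{SAS}(A,\mathcal L(v))$. Let $v^{a\to t}$ denote $v$ with its $a$th entry replaced by $t$.

Take $\ell\le t<T-\ell$. Deleting any copy of $(a,0)$ from $\mathcal L(v^{a\to t})$ gives the same sequence as deleting any copy of $(a,1)$ from $\mathcal L(v^{a\to t+1})$. In each case there are at least $\ell+1>\eta T$ such copies. Apply the triangle inequality through this common sequence and sum over $t$. Each pair of a training set and a deleted label is used at most once. Hence replacing $v_a$ with any other value in $I$ moves the output, in expectation over $\pi$, by at most

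$$\frac1{\eta T}\sum_{t\in I}G_a(v^{a\to t}).\tag{7}$$

Now fix $y$ and $j$. The entries of $u$ are then independent, and the law $\nu_a$ of $u_a$ satisfies, for all $t\in I$,

$$\nu_a(t)\ge\frac{\eta}{2T},\qquad\nu_a(T-t)\le\frac{\nu_a(t)}\eta.\tag{8}$$

The first inequality holds because $|I|\le2T$. For the second, both endpoints of $I$ have probability at least $\eta$, and all interior points have equal probability.

The vector $u(y+e_j,\xi)$ is obtained from $u$ by applying the reflection $t\mapsto T-t$ to the $D$ entries in $N(\{j\})$. Apply these reflections one at a time in a fixed order, and let $v$ be the vector just before entry $a$ is reflected.

By (8), the joint law of the entries of $v$ other than $a$ is pointwise at most $\eta^{-(D-1)}$ times the corresponding law for $u$. Also, the counting measure on $I$ is at most $(2T/\eta)\nu_a$. Therefore the expectation of (7) over $\xi$ is at most

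$$\frac1{\eta T}\cdot\frac{2T}\eta\cdot\eta^{-(D-1)}\,\mathbf E_\xi G_a(u)=2\eta^{-D-1}\,\mathbf E_\xi G_a(u).$$

Sum this bound over $a\in N(\{j\})$ and over $j$. Each check occurs at most $k$ times. Averaging over $y$ completes the proof. □

*Proof of Theorem 5.1.* Lemmas B.2 and B.3 give

$$\mathbf E\,\mathrm{SAS}(A,\mathcal L(u))\ge\frac{\eta^{D+1}}{2kn}\left(\frac{\delta M^2}8-M\right)=\Omega\!\left(\frac{M^2}n\right).$$

Some balanced training set attains at least this average. □

## C MISSING PROOFS OF SECTION 6

### C.1 A SINGLE TREE

*Proof of Theorem 6.1.* Let $P_v$ be the distribution of the trace of $A(\mathcal L)$ at $v$. The learner $\hat A$ builds its tree from the root down. At a node $v$ whose parent has trace $t$ (the empty trace if $v$ is the root), it draws the rule or label from $P_v(\cdot\mid t)$. It does so using Lemma 3.1, with an independent part of the seed for each $v$.

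By induction, the trace at $v$ has distribution $P_v$. The probability that a tree predicts $b$ on $x$ is the sum, over the leaves $v$, of the probability that the trace at $v$ routes $x$ to $v$ and ends with $b$. Hence the distribution of each prediction is preserved.

Define $P_v'$ in the same way for $\mathcal L'$, and let $\tau_v=d_{\mathrm{TV}}(P_v,P_v')$. By (2),

$$d_{\mathrm{EM}}(A(\mathcal L),A(\mathcal L'))\ge2\sum_v\tau_v.\tag{9}$$

Fix $v$, and let $P(t)$ and $P'(t)$ be the probabilities that its parent has trace $t$ in the two runs. Both runs have this trace with probability at most $\min\{P(t),P'(t)\}$. Given this event, they disagree at $v$ with probability at most $2d_{\mathrm{TV}}(P_v(\cdot\mid t),P'_v(\cdot\mid t))$. If $0<P(t)\le P'(t)$, then

$$\begin{aligned}P(t)\,d_{\mathrm{TV}}\big(P_v(\cdot\mid t),P'_v(\cdot\mid t)\big)&=\sum_\omega\max\{0,\,P(t)P'_v(\omega\mid t)-P_v(t,\omega)\}\\&\le\sum_\omega|P'_v(t,\omega)-P_v(t,\omega)|,\end{aligned}$$

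and the case $0<P'(t)\le P(t)$ is symmetric.

Summing over $t$ shows that the first disagreement on the path to $v$ occurs at $v$ with probability at most $4\tau_v$. Every ancestor $v'$ of $v$ has $\tau_{v'}\le\tau_v$, because its trace is a prefix of the trace at $v$. Hence the traces at $v$ differ with probability at most $4(B+1)\tau_v$. The theorem follows from (2) and (9). □

### C.2 A VOTE OF FIVE TREES

We reduce parity learning to forest learning. A *cell* of tree $i$ is a value of $x_i\in\{0,1\}^B$, and the *value* of the cell is $\phi_i(x_i)$. In each tree, cells correspond bijectively to leaves. If two trees give different values to a cell, their traces differ at the leaf that the cell reaches in the first tree. Thus $d_{\mathrm F}$ is at least twice the number of cells with different values. Equality holds when both forests test their bits in the same fixed order.

**Construction** We form a 3-CNF formula on the variables $y_1,\dots,y_M$ and some auxiliary variables. Each check $a$ has at most $k$ auxiliary variables for its partial sums, the last of which is called $t_a$. It has $O(k)$ clauses, which hold exactly when these partial sums are correct. Shorter clauses are padded by repeating a literal. Every $y$ has a unique satisfying extension, and in this extension $t=Hy$. Flipping one bit of $y$ changes at most $1+Dk$ variables.

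In each tree, reserve one cell for each literal and two cells named $0$ and $1$. Take the smallest $B$ for which this is possible, so that $2^B=\Theta(M)$. We write inputs as five-tuples of cell names. The *fixed examples* are as follows.

- **(F1)** For each $b\in\{0,1\}^5$, take $m$ copies of the input $b$, labeled by the majority of $b$.
- **(F2)** For each variable $v$ and each ordered pair $i\ne i'$, take two inputs with $v$ in position $i$ and $\bar v$ in position $i'$. The first has $1,1,0$ in the other positions and label $1$. The second has $1,0,0$ there and label $0$.
- **(F3)** For each clause $l_1\vee l_2\vee l_3$, take the input $(l_1,l_2,l_3,1,1)$ with label $1$.

Let $q$ be $m$ plus the number of fixed examples, so that $q=\Theta(M)$. For a variable $v$, let $\langle v\rangle=(v,1,1,0,0)$. The test set $Z$ consists of the inputs of the fixed examples and all the inputs $\langle y_j\rangle$ and $\langle t_a\rangle$.

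Fix $n=Tq$. Given a parity training set $\mathcal L$, form $\tilde{\mathcal L}$ by replacing each $(a,b)$ with $(\langle t_a\rangle,b)$ and appending $T$ copies of the list of fixed examples. The family $\mathcal D_n$ consists of the sets $\tilde{\mathcal L}$ for balanced $\mathcal L$ of size $Tm$.

**Lemma C.1.** *For each $d\in\{d_{\mathrm F},d_Z\}$, there are maps $y\mapsto F_y$ and $F\mapsto y(F)$ such that, for every balanced $\mathcal L$ of size $Tm$:*

1. *$\mathrm{err}(F_y,\tilde{\mathcal L})=\mathrm{err}(y,\mathcal L)$ and $d(F_y,F_{y'})=O(|y+y'|)$.*
2. *$\mathrm{err}(y(F),\mathcal L)\le D\cdot\mathrm{err}(F,\tilde{\mathcal L})$ and $|y(F)+y(F')|\le d(F,F')$.*

*Proof.* Let $F_y$ test its bits in a fixed order. Give each reserved cell the value of its name under the satisfying extension of $y$, and give all other cells the value $0$. This forest is correct on the fixed examples. It predicts $y_j$ on $\langle y_j\rangle$ and $(Hy)_a$ on $\langle t_a\rangle$. Flipping one bit of $y$ changes $O(1)$ cells and $D+1$ predictions on $Z$. This proves item 1.

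For $d_{\mathrm F}$, let $y(F)_j$ be the value of the cell $y_j$ in the first tree. For $d_Z$, let $y(F)_j=F(\langle y_j\rangle)$. The distance bound in item 2 holds in both cases.

If $F$ errs on an example in (F1), then it makes at least $Tm$ errors, and the error bound is immediate. Suppose that it does not. For any tree $i$, set the other four positions to $1,1,0,0$. Changing position $i$ from the cell $0$ to the cell $1$ changes the vote from $0$ to $1$. Hence these two cells have the values $0$ and $1$. In particular, the two definitions of $y(F)$ coincide.

The two examples in (F2) for $(v,i,i')$ are now both correct exactly when the cell $v$ in tree $i$ and the cell $\bar v$ in tree $i'$ have different values. If this holds for all $i\ne i'$, then the five cells $v$ share one value and the five cells $\bar v$ share the opposite value.

Call a check *bad* if $F$ errs on the (F3) example of one of its clauses, or on an (F2) example of a variable in those clauses. If $a$ is not bad, the cell values satisfy its clauses, and so $F(\langle t_a\rangle)=(Hy(F))_a$. On such a check, $F$ and $y(F)$ make the same errors.

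Each bad check contributes at most $T$ errors to $y(F)$. Each misclassified fixed example contributes $T$ errors to $F$ and makes at most $D$ checks bad. This proves item 2. □

*Proof of Theorem 6.2.* Lemma C.1 gives $\mathrm{opt}(\tilde{\mathcal L})\le\mathrm{opt}(\mathcal L)\le D\cdot\mathrm{opt}(\tilde{\mathcal L})$.

For item 1, given any forest training set, let $f_a$ be the fraction of its examples equal to $(\langle t_a\rangle,1)$. Put $p_a=\min\{1,qf_a\}$, run the last two steps of STABLEPARITY to obtain $z$, and return $F_z$. A deletion changes $p$ by at most $2q/n$ in $\ell_1$. By Theorem A.1 and Lemma C.1, the sensitivity is $O(q/n)=O(2^B/n)$. On $\tilde{\mathcal L}\in\mathcal D_n$, the vector $p$ equals the one used by STABLEPARITY($\mathcal L$). Hence the expected error is at most $\alpha_0\mathrm{opt}(\mathcal L)\le\alpha_0D\cdot\mathrm{opt}(\tilde{\mathcal L})$.

For item 2, choose a constant $\epsilon_1>0$ with $D\epsilon_1q\le\epsilon_0m$. Given the forest learner $A$, define the parity learner $A'_\pi(\mathcal L)=y(A_\pi(\tilde{\mathcal L}))$. Here $T$ stays fixed when an example is deleted from $\mathcal L$. On balanced sets of size $Tm$, Lemma C.1 bounds the expected error of $A'$ by $D\alpha\cdot\mathrm{opt}(\mathcal L)+\epsilon_0Tm$.

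By Theorem 5.1, some such $\mathcal L$ has $\mathrm{SAS}(A',\mathcal L)=\Omega(M^2/(Tm))$. The deletions from $\mathcal L$ correspond to an $m/q$ fraction of the deletions from $\tilde{\mathcal L}$. Therefore

$$\mathrm{SAS}(A,\tilde{\mathcal L})\ge\frac mq\,\mathrm{SAS}(A',\mathcal L)=\Omega\!\left(\frac{M^2}n\right)=\Omega\!\left(\frac{4^B}n\right).\qquad\square$$
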